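# Buffered Aloha with a Finite Cutoff Phase: Stability Thresholds and Full Throughput

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper finds the stability threshold of a large buffered Aloha network with *K*-Exponential Backoff, without assuming that its queues are independent. The $n$ nodes have identical Bernoulli inputs, the cutoff phase $K\ge2$ is fixed, and the retransmission factor $q$ is at least of order $n^{-1/(K-1)}$.

As $n\to\infty$, the threshold is 0 if $nq^K\to\infty$, and it rises along an explicit curve to 1/2 as $nq^K$ decreases. It stays at 1/2 throughout $n^{-1/(K-1)}\ll q\ll n^{-1/K}$. On the scale $n^{-1/(K-1)}$ it rises again, toward 1, along a ratio of Bessel functions. This last formula is exact for $K\le4$. For larger $K$ it is exact outside a bounded range of $nq^{K-1}$, and gives upper and lower bounds inside that range. Thus two backoff phases suffice for a large network to carry any aggregate input rate below 1 with finite mean delay, and the largest stabilizing $q$ changes its order of magnitude at input rate 1/2.

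## I. INTRODUCTION

In a buffered Aloha network with *K*-Exponential Backoff, a head-of-line packet that has collided $i$ times is transmitted with probability $q^{\min(i,K)}$ in each slot. The basic design question is which retransmission factors $q$ keep the queues stable at a given aggregate input rate $\hat\lambda$.

Rigorous answers have mostly concerned other protocols. For constant transmission probabilities, stability conditions are given in [3], [4], and the independence approximation is asymptotically exact [5]. Binary exponential backoff without a cutoff is stable at rates that vanish with $n$ [6], [7] and unstable at high rates [8]. Superlinear polynomial backoff, with unboundedly many phases, is stable at every rate below 1 [8].

Another line of work treats saturated networks, in which a successful node can capture the channel. Capture gives a throughput near 1/2 when $K=1$ [9] and causes long-term starvation when $K=\infty$ [10], [11]. For $K=\infty$ and a small initial transmission probability, [10] also relates stability to the saturation throughput. For finite $K$, an approximate model suggests that buffered networks can come close to ideal scheduling [12].

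Lee and Dai [1], [2] asked for the stable region of $q$ at every cutoff phase. They treated the queues as independent, with a probability of success that does not depend on the phase. For fixed $K$ and large $n$, equations (46) and (49) of [1] predict stability only when $\hat\lambda\le e^{-1}$ and $nq^K$ lies between two positive constants.

We analyze the same network without either assumption. We call it

1) *stable* if its Markov chain is positive recurrent and the stationary queue lengths have exponential tails;
2) *unstable* if, with positive probability, all queues grow linearly.

A stable network has both the throughput stability and the delay stability of [1]. An unstable one has neither.

With $I_0$ and $I_1$ the modified Bessel functions, put

$$\sigma(G)=\frac{G}{e^G-1+G},\qquad \gamma(G)=1-(1-\sigma(G))e^{-G},\qquad J(h)=\frac{I_0(2h)}{I_0(2h)+I_1(2h)}. \tag{1}$$

Our main result, Theorem 3, is that for fixed $K\ge2$ and large $n$, the network is stable if $\hat\lambda<\theta_-$ and unstable if $\hat\lambda>\theta_+$, where $\theta_\pm$ are given in Table I.

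Table I. Stability Thresholds for Fixed $K\ge2$ as $n\to\infty$

| Case | Retransmission factor | Threshold |
|---|---|---|
| (a) | $nq^K\to\infty$ | $\theta_\pm=0$ |
| (b) | $nq^K\to c_*\in(0,\infty)$ | $\theta_\pm=\sigma(G_*)$, where $G_*\gamma(G_*)^{K-1}=c_*$ |
| (c) | $nq^K\to0$ and $nq^{K-1}\to\infty$ | $\theta_\pm=1/2$ |
| (d) | $nq^{K-1}\to d\in(0,\infty)$ | $\theta_-$ and $\theta_+$ are the least and greatest values of $J(h)$ over the roots of $hJ(h)^{K-2}=d$ |

For example, a large network with $K=2$ and $q=0.1/n$ is stable at every input rate below 0.909. Neither the ceiling $e^{-1}$ nor the predicted lower limit on $nq^K$ is real.

The main difficulty is the passage from saturated to buffered networks. A node that runs out of packets returns in phase 0 and interrupts the others, so the usual comparison with a saturated system is unavailable. We show instead that if one queue falls behind its input, then almost no queue ever empties. The proof exchanges the roles of two nodes along sample paths. It is combined with two standard methods: induced chains with infinite queues [4], [13] and averaging over separated time scales [14].

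Two cases remain open. Factors $q=o(n^{-1/(K-1)})$ are not treated. In case (d), we obtain only bounds when there are several roots. The root is unique if $K\le4$, and for every $K$ if $d$ is small or large enough.

Section II sets up the model. Section III shows that a lagging queue forces near-saturation, and Section IV computes the resulting throughput. Section V derives the stable region. We use the following notation.

- $\lambda=\hat\lambda/n$: input rate per node, with $0<\hat\lambda<1$
- $c=nq^K$: attempt rate when all nodes are in phase $K$
- $G$: attempt rate of all nodes except the holder of the channel
- $\beta$: probability that a slot is busy, given the past
- $S$, $B$: numbers of awake nodes and of spent nodes
- $\mu$: throughput of a node with an infinite queue

## II. PRELIMINARY ANALYSIS

### A. Modeling of Buffered Aloha

At the start of a slot, each node is in one of three conditions:

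- it is *empty*, which we call level 0;
- it is the *holder*, meaning that it succeeded in the preceding slot and has more packets;
- it is in phase $k\in\{1,\dots,K\}$, which we call level $k$.

Each node then receives a packet with probability $\lambda$. An empty node sends such a packet at once. Given the past, nodes therefore transmit independently, with probabilities $\lambda$, 1 and $q^k$ respectively. A lone transmission succeeds. In a collision, the holder moves to level 1, and a transmitter at level $k$ moves to level $\min(k+1,K)$.

Let $f_k$ be the sum of the transmission probabilities at level $k$, so that $G=f_0+\dots+f_K$.

Nodes at level $K$ are *asleep*, and all others are *awake*. An *excursion* of a node starts with a success at level $K$ and ends when the node next falls asleep. The node is *spent* from the first time it is empty in an excursion until the end of that excursion. Every packet sent by a spent node arrived while the node was spent.

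A *class* $\mathcal C$ is a set of awake nodes, determined by the past, which a member leaves only by falling asleep. The spent nodes form a class. We write $f_k^{\mathcal C}$ and $G^{\mathcal C}$ for the contributions of $\mathcal C$ to $f_k$ and $G$.

### B. Networks with Infinite Queues

Let a fixed set of nodes have infinite queues. From any state, all nodes can collide until they are asleep, and the finite nodes can then empty one by one. Hence there is at most one stationary law. If it exists, each finite node has throughput $\lambda$, and by symmetry the infinite nodes have a common throughput $\mu$. The network in which all queues are infinite is *saturated*.

**Lemma 1.** *1) If $\hat\lambda$ exceeds the throughput of the saturated network, the buffered network is unstable.*

*2) If $\mu>\lambda$ in every stationary law with at least one infinite node, the buffered network is stable.*

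Proof: 1) In the saturated network, arrivals minus departures grow linearly at every node. For some $L$, these differences therefore stay above $-L$ forever with positive probability. The buffered network can reach a state in which all queues exceed $L$. From there it agrees with the saturated network forever with positive probability.

2) With queue lengths in $\{0,1,\dots,\infty\}$, the state space is compact and the transition kernel is continuous. Suppose that for every $T$ there is a state with queue length $Q_j=\infty$ from which node $j$ has at most $\lambda T+1$ expected successes in $T$ slots. A limit point of the occupation measures is then a mixture of the stationary laws above, and it gives node $j$ throughput at most $\lambda$. This contradicts the hypothesis.

For some $T$, the $T$-step drift of $Q_j$ is thus below $-1$ whenever $Q_j>T$. The increments are bounded, so $\sum_je^{\epsilon Q_j}$ satisfies the geometric Foster–Lyapunov condition for small $\epsilon$. □

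### C. Estimates in Steady State

From here through Section IV, we consider a sequence of these stationary processes, indexed by $n$, with $K\ge2$ and $\hat\lambda$ fixed and

$$c\to c_*\in[0,\infty),\qquad nq^{K-1}=c/q\ge d_0>0. \tag{2}$$

The *rate* of a type of event is its expected number per slot. The positive constants $C$ and $\kappa$ depend only on $K,\hat\lambda,c_*,d_0$ and may change from line to line. Throughout, $n$ is large.

By (2), we have $q\to0$, $\lambda\le Cq$, $cn\ge\kappa$ and $G\ge\kappa c$. Every awake node transmits with probability at least $\kappa/n$, so

$$S\le1+CnG. \tag{3}$$

Three further facts are used repeatedly.

*Short queues.* Nodes wake, and hence fall asleep, at rate at most $c$. During one sleep, a node spends on average at most $y/\lambda$ slots with at most $y$ packets. Therefore

$$E\,\#\{\text{sleepers with at most }y\text{ packets}\}\le cy/\lambda. \tag{4}$$

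*Collisions.* For a set of nodes other than the holder, with total transmission probability $f$,

$$\Pr\{\text{one of them collides}\mid\text{past}\}\ge\kappa\min(f,1)(\beta-Cq). \tag{5}$$

To see this, discard nodes so that $f\le1$, and let $X$ be the number that collide. If $\beta\ge Cq$, then $EX\ge f\beta/2$. Also $EX(X-1)\le f^2\le2f\beta$. The second moment inequality gives (5).

*Seats.* Give a changing population $M$ seats, and seat a newcomer whenever a seat is free. A seat is free whenever the population is smaller than $M$. The number of slots in which someone joins such a population is therefore at most $M$ plus the number of seats vacated.

**Lemma 2.** *The random variables $G/c$ are tight.*

The proof is in Appendix I. The number of awake nonempty nodes is at most $1+q^{1-K}G=1+qnG/c$. Together with (3), the lemma gives, in probability,

$$\#\{\text{awake nonempty nodes}\}=o(n),\qquad\text{and}\qquad S=o(n)\ \text{ if }c_*=0. \tag{6}$$

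**Lemma 3.** *If nodes join a stationary class $\mathcal C$ at rate $o(c)$, then $G^{\mathcal C}/c\to0$ in probability. The probability that a member is the holder, or succeeds, tends to zero.*

Proof: Put $F_k=\min(1,f_k^{\mathcal C}/c)$ for $0\le k<K$. We first show that

$$E[\beta F_k]\to0\quad\text{implies}\quad EF_k\to0. \tag{7}$$

If $c_*>0$, this holds because $\beta\ge\kappa$.

Suppose $c_*=0$. Let $\Gamma$ be the event that $G\le Ac$ and at least $n/2$ sleepers have more than $1+\epsilon/c$ packets. By Lemma 2, (4) and (6), $\Pr\{\Gamma\}\ge1-C\epsilon$ for large $A$.

In a slot of $\Gamma$ without a holder, one of these sleepers succeeds with probability at least $c/4$. With probability at least $e^{-2A\epsilon}$, nobody else transmits in the next $\lfloor\epsilon/c\rfloor$ slots. In those slots $\beta=1$ and $F_k$ has not decreased. Different successes give disjoint sets of slots, so

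$$E[\beta F_k]\ge\tfrac18\epsilon e^{-2A\epsilon}E[F_k;\Gamma,\text{no holder}].$$

Since $\beta=1$ when there is a holder, (7) follows.

Members fall asleep at rate $o(c)$, so (5) and (7) give $EF_{K-1}\to0$. Now suppose $EF_k\to0$ for some $k\ge1$. Give the members at level $k$ a total of $\lceil c/q^k\rceil$ seats. There are fewer members than seats with probability $1-o(1)$, and seats are vacated at rate at most $CcEF_k=o(c)$. By (5), $E[\beta F_{k-1}]\to0$, and so $EF_{k-1}\to0$. This proves the first claim.

A member that is the holder moves to level 1 with probability at least $\kappa c$. The seat count for $k=1$ thus shows that there is such a holder with probability $o(1)$. Other members succeed with probability at most $E\min(1,G^{\mathcal C})=o(1)$. □

## III. NETWORKS WITH A LAGGING QUEUE

In this section, node 1 has an infinite queue and $\mathcal F$ is the set of finite nodes. A success of $j\in\mathcal F$ is *covered* if $j$ is not spent at the start of the slot, and node 1 has been asleep ever since the excursion of $j$ began.

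**Lemma 4.** *1) Successes of unspent finite nodes that are not covered have rate $o(1)$.*

*2) Suppose that at most $u$ finite nodes are selected in each slot, by a stationary rule based on the past. Covered successes in excursions begun by a selected node have rate at most $u\mu$.*

Proof: 1) By (6), we can choose $T_0=o(q^{-K})$ such that the mean number of awake unspent nodes is $o(cT_0)$. Let a node join a class once it has been awake and unspent for $T_0$ consecutive slots. Nodes join at rate $o(c)$, so their successes have rate $o(1)$ by Lemma 3.

Any other uncovered success occurs while node 1 is awake, or at most $T_0$ slots after it fell asleep. The second event has probability at most $T_0q^K=o(1)$. For the first, note that node 1 enters level $k+1$ at rate at most $q^{k+1}$. For $1\le k<K$, it is therefore at level $k$ while another node transmits with probability at most $q$. The same bound applies when it is the holder.

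2) Condition on the past before slot 0, with nodes 1 and $j$ both asleep. Take a path through slot $t$ on which $j$ wakes in slot 0 and has a covered success in slot $t$ of the same excursion. Exchange the transmission decisions of nodes 1 and $j$ in slots $0,\dots,t$, and leave everything else unchanged.

The new path is possible, because node 1 cannot run out of packets and $j$ now sends none successfully. It has the same probability as the old one, and the map is injective. On the new path, node 1 wakes in slot 0 and succeeds in slot $t$ of the same excursion.

The unconditional probabilities of this last event sum over $t$ to $\mu$. Summing over the selected nodes proves the claim. □

**Theorem 1.** *Assume (2), and suppose that each network has an infinite node with $\mu\le\lambda$. Then nodes become spent at rate $o(c)$, and $S/n\to0$ in probability.*

The two cases of the proof occupy the next two subsections.

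### A. The Case $c_*=0$

Proof: By (6), $S/n\to0$, and spent nodes succeed at rate at most $\lambda EB=o(1)$. By Lemma 4, covered successes thus have rate $|\mathcal F|\lambda-o(1)$.

Let $R=\lceil1/c\rceil$. Consider a covered success of $j$ in slot $t$ that leaves it with at most $R$ packets, and suppose $G\le Ac$ in that slot. Exchange nodes 1 and $j$ as in Lemma 4. Then extend the path by $3R$ slots in which only node 1 transmits and $j$ receives at most $R$ packets. This extension has probability at least $\frac12e^{-CA}$.

On the extended path, node 1 succeeds in slot $t+3R$, having sent more packets than were available to $j$. The path is therefore not the image of a covered success of $j$ in slot $t+3R$. Counting both kinds of path, with all of $\mathcal F$ selected, gives

$$|\mathcal F|\lambda-o(1)+\tfrac12e^{-CA}\rho_A\le|\mathcal F|\mu,$$

where $\rho_A$ is the rate of the successes just considered. Since $\mu\le\lambda$, we get $\rho_A\to0$ for every $A$. By Lemmas 2 and 4, all successes of unspent nodes that leave at most $R$ packets have rate $o(1)$.

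A node that wakes with more than $\epsilon/c$ packets needs at least $\epsilon/c$ such successes to become spent, for $\epsilon<1$. By (4), nodes wake with at most $\epsilon/c$ packets at rate at most $C\epsilon c$. Nodes therefore become spent at rate at most $C\epsilon c+o(c)/\epsilon$, and $\epsilon$ is arbitrary. □

### B. The Case $c_*>0$

Here spent nodes could carry a positive share of the traffic. We therefore compare node 1 only with the longer queues.

Proof: Along a subsequence, $S/n$ converges in law. Let $a$ be the largest point of the support of the limit, and suppose $a>0$. Let $Y$ count the sleepers with exactly one packet.

We claim that for some $\epsilon\in(0,a)$,

$$\Pr\{S\ge an/2,\ Y<4\epsilon n\}\to0. \tag{8}$$

Since $S$ grows by at most one per slot, $S\ge an/2$ implies that $S\ge an/4$ held $\lfloor an/4\rfloor$ slots earlier. By (6), outside an event of probability $o(1)$, at least $an/5$ nodes were empty at that earlier time.

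Start from any such state and tag $\lfloor an/5\rfloor$ empty nodes. Sample in advance their arrivals and the backoff times of their first packets. In every slot, some untagged node transmits with conditional probability at least $\kappa$. The slots in which this happens thus contain a Bernoulli set of density $\kappa$ that is independent of the sampled variables.

A tagged node is counted in $Y$ at the end of the period if three things happen:

- it receives exactly one packet;
- this packet has exactly $K$ scheduled attempts in the period;
- all these attempts lie in the Bernoulli set.

The probability is bounded away from zero, because $q^{1-K}=o(n)$ and $nq^K\le C$. Two tagged nodes share a scheduled slot with probability $o(1)$, so their indicators have covariance $o(1)$. Chebyshev's inequality gives (8).

Let $v=\lceil(a+\epsilon)n\rceil$ and $u=|\mathcal F|-v$. By (6) and (8), $u>0$. We maintain a *team* of at most $u$ finite nodes. After each slot:

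- a member that has emptied leaves, and other awake members stay;
- the remaining places go to the finite sleepers with the longest queues, as far as there are enough of them.

There are finitely many possible teams, so the joint process has a stationary version. The team is full whenever $S\le v$, which has probability $1-o(1)$.

Consider the total queue length of the team. Arrivals raise it at rate $u\lambda-o(1)$. Every awake member is unspent and was a member when it woke. By Lemma 4, successes lower the total at rate at most $u\mu+o(1)\le u\lambda+o(1)$. Reassigning places never lowers it. Since the total is finite and stationary, reassignments must raise it at rate $o(1)$.

On the other hand, the event $|S/n-a|<\epsilon/2$ has probability bounded away from zero. On this event, up to probability $o(1)$, between $\epsilon n/2$ and $2\epsilon n$ finite sleepers are outside the team, and $Y\ge4\epsilon n$. All these outsiders then have one packet, and so does some sleeping member.

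With probability bounded away from zero, one outsider now receives a packet, that member receives none, and both stay asleep. The reassignment then gains at least one packet. This is a contradiction, so $a=0$.

Finally, each spent node that falls asleep does so with a packet that arrived while it was spent. Nodes therefore become spent at rate at most $\lambda ES=o(1)$. □

## IV. THROUGHPUT OF AN ALMOST SATURATED NETWORK

We use three monotonicity properties from Appendix II: $\sigma$ decreases from 1/2 to 0, $\gamma$ increases from 1/2 to 1, and $J$ decreases from 1 to 1/2.

**Theorem 2.** *In cases (b)–(d) of Table I, suppose that nodes become spent at rate $o(c)$ and that $S/n\to0$ in probability. Then every limit point of the probability that there is a holder lies in $[\theta_-,\theta_+]$.*

Proof: Let $H$ indicate an unspent holder, and let $N_k$ count the unspent nodes at level $k$. By Lemma 3, it suffices to study $EH$. For $1\le k<K$, put

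$$S_k=H+N_1+\dots+N_k,\qquad x_k=q^kS_k/c,\qquad y_k=x_k+\dots+x_{K-1}+1,$$

and put $y_K=1$. Let $k_0=2$ in case (d) and $k_0=1$ otherwise, so that $q^{k_0}/c\to0$. Write $x=(x_{k_0},\dots,x_{K-1})$.

By Lemma 2, $(H,\beta,x)$ converges in law along a subsequence, jointly with $N_1$ in case (d). We use the same letters for the limit. By Lemmas 2 and 3, $f_0/c\to0$ and $f_k/c-x_k\to0$ for $k_0\le k<K$. Also $f_K/c\to1$. In the limit, $\beta=1-(1-H)e^{-G}$ with $G=c_*y_1$ in case (b), and $\beta=H$ otherwise.

In steady state, the expected one-slot change of a bounded function is zero. We apply this to compactly supported functions of the above variables. A count that exceeds both $5K$ and twice its bound on the support can return to the support only if half of its nodes transmit together. This has probability $o(q^K)$. We may therefore treat the arguments of the function as bounded. Emptyings of unspent nodes have rate $o(c)$ and will be negligible.

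*1) The holder.* In this step all of $x$, and $N_1$ in case (d), are bounded. Unspent nodes other than the holder then transmit with total probability $O(c)$.

Spent nodes affect the transitions at rate $o(c)$. Indeed, call a slot exceptional if it has a spent holder or the spent nodes contribute more than $\epsilon c$ to $G$. Exceptional slots have probability $o(1)$ by Lemma 3, so they contain transmissions of unspent non-holders at rate $o(c)$. The run of an unspent holder can end in an exceptional slot only if it began with such a transmission. In the other slots, spent nodes transmit at rate at most $\epsilon c$, and $\epsilon$ is arbitrary.

In cases (b) and (c), use the function $H\phi(x)$, with $\phi$ smooth, and divide its expected change by $c$. Changes of $\phi$ contribute $O(q/c)\to0$. A holder appears when exactly one node transmits, and disappears when any other node transmits. Hence

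$$E[(1-H)Ge^{-G}-H(1-e^{-G})\mid x]=0\ \text{ in case (b)},\qquad E[y_1(1-2H)\mid x]=0\ \text{ in case (c)}.$$

This settles case (c). In case (b), it gives

$$E[H\mid x]=\sigma(G),\qquad E[\beta\mid x]=\gamma(G). \tag{9}$$

In case (d), put $Z=H+2N_1$ and $h=dy_2$. Two non-holders transmit together with probability $O(c^2)$. Whether or not there is a holder, a single transmission from level 1 lowers $Z$ by one, and a single transmission from a higher level raises it by one. These have probabilities $q\lfloor Z/2\rfloor+o(q)$ and $qh+o(q)$.

The function $1\{Z\le z\}\phi(x)$ therefore gives

$$h\Pr\{Z=z\mid x\}=\lfloor(z+1)/2\rfloor\Pr\{Z=z+1\mid x\},\qquad z\ge0.$$

So $Z\ge1$, and the values $2i+1$ and $2i+2$ have weights $h^{2i}/(i!)^2$ and $h^{2i+1}/(i!(i+1)!)$. These sum over $i\ge0$ to $I_0(2h)$ and $I_1(2h)$. Thus

$$E[H\mid x]=E[\beta\mid x]=J(h). \tag{10}$$

*2) The backoff levels.* Let $k_0\le k<K$. The count $S_k$ grows through successes above level $k$ and falls through collisions at level $k$. Its drift is

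$$c[(1-\beta)y_{k+1}-\beta x_k+o(1)]=c[y_{k+1}-\beta y_k+o(1)].$$

Use a smooth function $\phi(x_k,\dots,x_{K-1})$, and divide its expected change by $q^k$. Higher coordinates contribute $O(q)$, and second-order terms contribute $O(q^k/c)$. In the limit,

$$E\left[(y_{k+1}-\beta y_k)\,\partial\phi/\partial x_k\right]=0.$$

The corresponding signed measure on $\mathbb R^{K-k}$ is invariant under translation in $x_k$. It vanishes for $x_k<0$, so it is zero. That is,

$$y_{k+1}=y_k\,E[\beta\mid x_k,\dots,x_{K-1}]. \tag{11}$$

*3) Solution.* In case (b), suppose that $c_*y_k=G\gamma(G)^{k-1}$, which is true for $k=1$. The right side is strictly increasing in $G$, so $G$ is a function of $y_k$. By (9), the conditional expectation in (11) equals $\gamma(G)$, and the identity extends to $k+1$. At $k=K$ it says that $G=G_*$. Hence $EH=\sigma(G_*)$.

In case (d), (10) and (11) first give $d\le h\le2^{K-2}d$. Let $h_1$ and $h_2$ be the essential infimum and supremum of $h$. Every ratio $y_{k+1}/y_k$ lies between $J(h_2)$ and $J(h_1)$, so

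$$h_2J(h_2)^{K-2}\le d\le h_1J(h_1)^{K-2}.$$

By continuity, the equation in Table I has a root at least $h_2$ and a root at most $h_1$. Hence $\theta_-\le EJ(h)\le\theta_+$. □

## V. STABLE REGION

**Theorem 3.** *Fix $K\ge2$ and $\hat\lambda\in(0,1)$, and let $q=q_n$ satisfy one of the cases of Table I. For all large $n$, the buffered network is stable if $\hat\lambda<\theta_-$ and unstable if $\hat\lambda>\theta_+$.*

Proof: In case (a), every node of the saturated network transmits with probability at least $q^K$. Its throughput is at most $\Pr\{\mathrm{Bin}(n,q^K)\le1\}\to0$, and Lemma 1 applies.

In the other cases, (2) holds. The saturated network has no spent nodes, and $S=o(n)$ by (6). Its throughput equals the probability of a holder. Theorem 2 and Lemma 1 give instability for $\hat\lambda>\theta_+$.

Suppose that $\hat\lambda<\theta_-$ and that stability fails for infinitely many $n$. By Lemma 1, each of these networks has a stationary law with an infinite node and $\mu\le\lambda$. Its total throughput is at most $\hat\lambda$. But every slot with a holder follows a success. By Theorems 1 and 2, the throughput is at least $\theta_--o(1)$, a contradiction. □

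Let $q_u$ be the supremum of the retransmission factors for which the network is stable.

**Theorem 4.** *Fix $K\ge2$ and $\epsilon\in(0,1)$.*

*1) Let $\hat\lambda<1/2$. Define $\hat G$ by $\sigma(\hat G)=\hat\lambda$, and put $\hat c=\hat G\gamma(\hat G)^{K-1}$. Then $q_u\sim(\hat c/n)^{1/K}$. For large $n$, the network is stable whenever*

$$\epsilon n^{-1/(K-1)}\le q\le(1-\epsilon)(\hat c/n)^{1/K}.$$

*2) Let $1/2<\hat\lambda<1$. Define $\hat h$ by $J(\hat h)=\hat\lambda$, and put*

$$d_-=\min_{h\ge\hat h}hJ(h)^{K-2},\qquad d_+=\max_{0\le h\le\hat h}hJ(h)^{K-2}.$$

*Then all limit points of $nq_u^{K-1}$ lie in $[d_-,d_+]\subset(0,\infty)$. For large $n$, the network is stable whenever*

$$\epsilon n^{-1/(K-1)}\le q\le(1-\epsilon)(d_-/n)^{1/(K-1)}.$$

*If $K\le4$, then $d_-=d_+=\hat h\hat\lambda^{K-2}$.*

Proof: Every sequence with $\liminf nq^{K-1}>0$ has a subsequence in one of the four cases, so it suffices to compare $\hat\lambda$ with Table I.

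If $\hat\lambda<1/2$, cases (c) and (d) are stable. Case (b) is stable for $c_*<\hat c$ and unstable for $c_*>\hat c$.

If $\hat\lambda>1/2$, cases (a)–(c) are unstable. In case (d), all roots are below $\hat h$ when $d<d_-$, and all are above $\hat h$ when $d>d_+$. The last assertion follows from Appendix II. □

For comparison, take $K=2$ and $\hat\lambda=0.3$. The equations of [1] predict stability for approximately $0.07\le nq^2\le1.23$. The true upper edge is about 1.27, and stability persists down to $q=\epsilon/n$ for every fixed $\epsilon>0$. At $\hat\lambda=0.9$, the predicted region is empty, whereas Theorem 4 gives $q_u\approx0.11/n$.

## VI. CONCLUSIONS

For every fixed cutoff phase $K\ge2$, the maximum stable throughput of buffered Aloha, optimized over $q$, tends to 1 as the network grows. The stable region has two scales. Below $q\asymp n^{-1/K}$, runs of successes and idle periods are equally long, which gives the threshold 1/2. At $q\asymp n^{-1/(K-1)}$, an interrupted node has a positive chance of regaining the channel before any competitor, and the threshold rises toward 1.

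Three questions remain: stability for still smaller $q$, the choice among several roots in case (d), and the growth of the mean delay with $n$.

## APPENDIX I. PROOF OF LEMMA 2

Each packet is transmitted at most $K$ times by an awake node. Hence $EG\le K+c$, which proves the lemma if $c_*>0$.

Assume $c_*=0$. We show that $G/c$ is rarely large in busy slots. We then exclude nearly idle periods in which spent nodes cut every run short. Below, $\zeta\le T$ is a stopping time, and $\sum$ denotes a sum over the slots $0\le t<\zeta$.

*1) Busy slots push a class to sleep.* Let $T\ge q^{1-K}$, and let $u,\eta\le1$ satisfy $u\eta\ge q$. Let $V$ count the slots before $\zeta$ in which a member of $\mathcal C$ falls asleep. Then

$$E\sum\beta\,1\{G^{\mathcal C}\ge Ku\}\le C\eta T+\frac{C\,EV}{u\eta^{K-1}}. \tag{12}$$

Indeed, if $G^{\mathcal C}\ge Ku$, there is a largest $k<K$ with $f_k^{\mathcal C}\ge u\eta^k$. By (5), a member enters level $k+1$ with probability at least $\kappa u\eta^k(\beta-Cq)$.

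If $k=K-1$, this slot is counted in $V$. Otherwise level $k+1$ has fewer than $M=\lceil u(\eta/q)^{k+1}\rceil$ members. By the seat count, the expected number of such slots with an entry is at most $M+MTq^{k+1}\le4u\eta^{k+1}T$. Summing over $k$ and using $q\le\eta$ proves (12).

Apply (12) in steady state to all awake nodes, with $u=\eta^{-K}c$ and $EV\le cT$. Given $\epsilon\in(0,1)$, it follows that for all large $A$,

$$E[\beta;G>Ac]\le\epsilon^2. \tag{13}$$

By (3), there is an integer $m_0$ with $Ac/\lambda\le m_0\le CAcn$ such that $G\le Ac$ implies $S<m_0$.

*2) A large number of spent nodes changes slowly.* By (13), there is an integer $1\le i\le\epsilon/c$ such that successes with $G>Ac$ that leave exactly $i$ packets have rate at most $2\epsilon c$.

Mark a node from its first success in an excursion that leaves at most $i$ packets until it falls asleep. Let $B'$ count the marked nodes. A node becomes marked either at a success that leaves exactly $i$ packets, or by waking with at most $i+1$ packets. By (4), the second event has rate at most $C\epsilon c$. Hence $(B'-m_0)^+$ increases, and therefore decreases, at rate at most $C\epsilon c$.

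Every spent node is marked, so $(B-m_0)^+$ never decreases by more than $(B'-m_0)^+$ does. Writing $\Delta$ for a one-slot change, we obtain

$$E|\Delta(B-m_0)^+|\le C\epsilon c. \tag{14}$$

*3) Loaded nodes make the channel busy.* Call a node *drained* if it has been empty at some time since slot 0 and has not slept since. Call all other nodes *loaded*, and write $G=G^D+G^L$ accordingly. Drained nodes are spent, and they send only packets that arrived while they were drained. Thus

$$E\sum G^D\le K\lambda\,E\sum B. \tag{15}$$

Let $X$ count the emptyings of loaded nodes before $\zeta$. It is at most the initial value of $B$ plus the number of increases of $B$. For $g\ge2q$,

$$E\sum\frac{G^L}{G}1\{G\ge g\}\le C\,E\sum\beta\,1\{G\ge g/2\}+\frac{C(1+EX)}g. \tag{16}$$

To prove this, note first that $\beta\ge1/2$ in slots with a holder or with $G>1$. In any other slot with $G\ge g$, a loaded node succeeds with probability at least $\kappa G^L$.

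With unlimited packets, that node would then be the holder for a geometric number of slots, of mean between $1/G$ and $C/g$. The attempt rate of the others is at least $g/2$ throughout. Such runs are disjoint, and one is cut short only by an emptying or by $\zeta$. By memorylessness, each of these at most $X+1$ events removes at most $C/g$ expected slots. This proves (16).

*4) A large number of spent nodes cannot persist.* Condition on a past with $B=m\ge4m_0$. For a constant $L$ chosen below, put

$$b=\lambda m,\qquad\delta=(c/b)^{1/K},\qquad g_k=b\delta^k,\qquad T=\lceil Lm/c\rceil.$$

Then $g_K=c$, $\delta\le A^{-1/K}$, $q/\delta\to0$ and $g_1/q\ge d_0/\delta$. Let $\zeta$ be the first time at which the total variation of $B$ reaches $m/2$, capped at $T$. Before $\zeta$, we have $m/2\le B\le3m/2$, and $X\le2m$. Put $W=E\sum\beta$.

Apply (12) to the spent nodes, with $u=\kappa b$ and $\eta=\alpha\delta$, where $\alpha$ is a small constant. Its hypotheses hold for large $A$. Since $V\le m$,

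$$W\le C\delta T(\alpha+\alpha^{1-K}/L). \tag{17}$$

For $1\le k<K$, let $\mathcal E_k$ be the event that at least $M_k=\lceil g_kq^{-k}\rceil+1$ loaded nodes are the holder or at levels up to $k$. Let $\mathcal E_K$ be the event that at least $n/2$ nodes sleep. Outside $\mathcal E_K$, we have $\beta\ge\kappa$.

On $\mathcal E_{k+1}\setminus\mathcal E_k$, the loaded nodes at level $k+1$ have total transmission probability at least $g_{k+1}/2$. One of them therefore succeeds with probability at least $(1-\beta)g_{k+1}/2$.

Give $M_k$ seats to the population counted in $\mathcal E_k$. A seat is vacated only by an emptying or by a collision at level $k$. Hence

$$\tfrac12g_{k+1}E\sum(1-\beta)1\{\mathcal E_{k+1}\setminus\mathcal E_k\}\le M_k+M_kq^kW+2m.$$

Here $M_kq^k\le2g_k$, $q^{-k}\le n/d_0$ and $T\ge Ln\delta^{-K}$. Summing over $k$, the expected number of slots before $\zeta$ outside $\mathcal E_1$ is at most $C(W/\delta+T/L)$.

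By (15), the expected number with $G^D>12Kb$ is at most $T/8$. In all remaining slots, $G^L\ge g_1$ and $G^L/G\ge\kappa\delta$. By (16) with $g=g_1$, their expected number is at most

$$\frac C\delta\left(W+\frac m{g_1}\right)\le C\left(\frac W\delta+\frac{\delta^{K-2}T}L\right).$$

Combining these bounds with (17) gives

$$E\zeta\le T/8+CT(\alpha+\alpha^{1-K}/L).$$

Choose $\alpha$ small and then $L$ large, independently of $\epsilon$ and $A$, so that $E\zeta\le T/2$. Then $\Pr\{\zeta<T\}\ge1/2$. The expected variation of $(B-m_0)^+$ up to $\zeta$ is therefore at least $m/4$, while $\zeta\le2Lm/c$.

Cover all slots with $B\ge4m_0$ by successive disjoint periods of this kind. Comparison with (14) yields

$$\Pr\{B\ge4m_0\}\le C\epsilon. \tag{18}$$

*5) Conclusion.* In steady state, take $T=n$, and let $\zeta$ be the first time at which $B\ge8m_0$, capped at $n$. By (14) and (18), $\Pr\{\zeta<n\}\le C\epsilon$. Also $EX\le8m_0+cn$.

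Let $A'\ge2A$. In a slot with $G\ge A'c$, either $G^D\ge A'c/2$ or $G^L/G\ge1/2$. Use (15) in the first case. In the second, use (16) with $g=A'c$, followed by (13). This gives

$$\Pr\{G\ge A'c\}\le C\epsilon+CA/A'.$$

Since $\epsilon$ is arbitrary and $A'$ is chosen last, $G/c$ is tight. □

## APPENDIX II. PROPERTIES OF THE THRESHOLD CURVES

The function $1/\sigma(G)=1+(e^G-1)/G$ increases strictly from 2 to $\infty$. Hence $1-\gamma(G)=\sigma(G)(1-e^{-G})/G$ decreases from 1/2 to 0. In particular, $G_*$ exists and is unique.

Write $J(h)=1/(1+r(z))$, where $z=2h$ and $r=I_1/I_0$. The ratio $r(z)$ is the mean of $\cos\varphi$ under the density proportional to $e^{z\cos\varphi}$ on the circle. It therefore increases strictly from 0 to 1.

We use the standard relations $zr'=z(1-r^2)-r$ and $r=1-1/(2z)+O(z^{-2})$, and the bound $r\ge z/(1+\sqrt{1+z^2})$ from [15]. They give $zr'\le r$, and $zr'\to0$ both as $z\to0$ and as $z\to\infty$. Now

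$$\frac{d\ln(hJ(h)^{K-2})}{d\ln h}=1-(K-2)\frac{zr'}{1+r}.$$

This is positive for all $h$ if $K\le4$. For any $K$, it is positive when $h$ is small or large. Every root in case (d) lies in $[d,2^{K-2}d]$, so the root is unique when $d$ is small or large. The same inclusion shows that $\theta_\pm\to1$ as $d\to0$, and $\theta_\pm\to1/2$ as $d\to\infty$.

Numerically, the maximum of $zr'/(1+r)$ is about 0.247, which indicates that several roots first occur at $K=7$. No proof above uses this value.
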